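\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\msign}{msign}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Orth}{\mathrm{Orth}}
\newcommand{\wh}{\widehat}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bM}{\mathbf M}
\newcommand{\bG}{\mathbf G}
\newcommand{\bO}{\mathbf O}
\newcommand{\bV}{\mathbf V}
\newcommand{\Xo}{\bX_{\rm out}}
\newcommand{\neff}{n_{\rm eff}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

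\title{Orthogonalized Matrix Momentum Overfits Smooth Convex Losses,\\ and Smoothing with Weight Decay Repairs It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The available stability bound for Muon and its federated version grows exponentially with the training horizon and with the Lipschitz constant $\Lambda$ of the orthogonalization map. We prove that this growth is real, even for convex losses. We construct a convex, smooth, Lipschitz loss on $3\times O(n)$ matrices on which, for every sample of size $n$, Muon lowers the empirical risk by a constant and raises the population risk by a constant. Gradient descent has excess risk $O(n^{-1/2})$ on the same class. One loss works for the exact matrix sign, smoothed polar maps and Newton--Schulz iterations, with momentum, mini-batches, local steps and client sampling. At unit scale, the dimension-free sample size needed for a small risk gap is $e^{\Theta(\Lambda)}$, and the transition to overfitting occurs at $\log_{3/2}\log n\pm O(1)$ cubic Newton--Schulz steps. We then show that decoupled weight decay changes the answer for smoothed polar maps. The gap becomes $O(\Lambda/n)$ for all sufficiently long horizons, and FedMuon attains the minimax excess risk over the spectral-norm ball.
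\end{abstract}

\section{Introduction}

Current generalization guarantees for Muon~\cite{jordan} and FedMuon~\cite{fedmuon} come from algorithmic stability. Chang, Shi, Zhang, Li and Zhang~\cite{chang} bound the gap $F(\Xo)-\wh F_S(\Xo)$ between the population and empirical risks when the orthogonalization map is $\Lambda$-Lipschitz. For $G$-Lipschitz, $L$-smooth losses and $T$ full-batch steps of size $\eta$, their recursion gives an expected gap of order
\begin{equation}\label{eq:known}
\frac{G^2}{Ln}\,\exp(\Lambda L\eta T).
\end{equation}
Their simplified rates assume that this amplification can be controlled.

There is a natural reason to hope that convexity controls it. The same kind of recursion gives an exponential bound for gradient descent, but on convex smooth losses the gap is at most $2G^2\eta T/n$ whenever $\eta\le2/L$~\cite{hardt}. We ask whether orthogonalized momentum has a comparable guarantee.

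It does not, and the failure concerns the risk itself as well as stability. When the rows of the momentum are orthogonal, Muon gives each row a stepsize inversely proportional to its norm. A loss can therefore slow a row down by adding gradient in an irrelevant coordinate. Our loss slows two rows in turn. In each turn the slow row acts as an anchor, and a convex potential moves the fast row beyond it. A third row advances steadily and serves as a clock, which allows all turns to be combined in one convex function. After $O(\log n)$ turns, a polynomially small trace of the sample has grown to constant size.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=*]
\item We prove that Muon and FedMuon overfit a smooth convex loss in dimension linear in $n$ (Theorem~\ref{thm:lower}). This holds for every sample and every sufficiently accurate orthogonalizer. The momenta stay well conditioned, so the cause is not the discontinuity of the matrix sign.
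\item We show that the exponent in~\eqref{eq:known} is sharp up to a constant factor at unit scale (Corollary~\ref{cor:threshold}), and that tuning the stepsize does not help (Corollary~\ref{cor:tuning}).
\item We prove that smoothed orthogonalization with weight decay has a gap that is linear in $\Lambda$ and does not grow with the horizon (Theorem~\ref{thm:upper}). The resulting excess risk is minimax optimal (Corollary~\ref{cor:minimax}).
\end{itemize}

\section{Related Work}

The closest work is~\cite{chang}, which follows the single-machine stability analysis of MiMuon~\cite{mimuon}. It also gives a scalar example in which the exact sign is unstable because the momentum crosses zero. That example concerns one pair of datasets. It gives no lower bound on the risk, and it disappears under smoothing or a spectral gap. Sharper conversions from stability to tail bounds~\cite{logfree} do not affect the stability coefficient. Stability of momentum without orthogonalization is studied in~\cite{lei}. The negative results for Muon in~\cite{parshakova,lai} concern convergence on nonsmooth objectives.

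Overfitting in stochastic convex optimization was shown for empirical risk minimizers in~\cite{ssss,feldman,burla} and for gradient descent in~\cite{amir,ssk,livni}. By~\cite{hardt}, gradient descent with $\eta\le2/L$ cannot overfit a smooth convex loss unless its total stepsize is polynomial in $n$. We borrow two devices from this literature. The penalty built from nearly orthogonal directions is due to Feldman~\cite{feldman}. Writing the sample into the iterate and decoding it with a maximum of affine functions follows~\cite{ssk,livni}. The clock and the alternating amplifier are the new parts of our construction.

Attia and Koren~\cite{attia} proved exponential instability of Nesterov's method on smooth convex losses. Wilson et al.~\cite{wilson} gave a least-squares problem on which coordinatewise adaptive methods generalize badly. Gradient-dependent stepsizes also underlie the convergence counterexamples for Adam~\cite{reddi} and sign descent~\cite{karimireddy}.

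Weight decay is important for Muon at scale~\cite{scalable}. Its interpretation as a constraint or conjugate regularizer is due to~\cite{pethick,chen}; see~\cite{bach} for the underlying generalized conditional gradient method. Our upper bound combines this interpretation with the stability of regularized minimizers~\cite{be,ssss} and a convergence estimate that allows local steps and client sampling.

\section{Setup}

We use the model of~\cite{chang}. Client $i\in[N]$ holds $n_i$ samples from a distribution $\mathcal D_i$ on $\mathcal Z$. All samples are independent, $S$ denotes the whole sample, and $n=\sum_in_i$. For weights $p_i>0$ summing to one and $\bX\in\R^{d_1\times d_2}$, put
\[
F(\bX)=\sum_ip_i\,\E_{z\sim\mathcal D_i}\ell(\bX,z),\qquad
\wh F_S(\bX)=\sum_i\frac{p_i}{n_i}\sum_{j=1}^{n_i}\ell(\bX,z_{i,j}),\qquad
\frac1{\neff}=\sum_i\frac{p_i^2}{n_i}.
\]
Let $q=\min\{d_1,d_2\}$. Unmarked norms are Euclidean or Frobenius. The letters $c,C$ denote positive universal constants.

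\subsection{Algorithm and Orthogonalization Maps}

FedMuon starts from zero model and zero momentum and runs for $R$ rounds. In each round, $K$ clients copy the server state and take $E$ local steps
\begin{equation}\label{eq:alg}
\bM\leftarrow\beta\bM+(1-\beta)\bG,\qquad
\bX\leftarrow(1-\eta\omega)\bX-\eta\,\Orth(\bM).
\end{equation}
Here $\bG$ is the average gradient on a batch of local samples, $\beta\in[0,1)$, and $\omega\ge0$ is the weight decay. The server then averages the $K$ models and the $K$ momenta. Its last model is $\Xo$. The case $\omega=0$ is the algorithm of~\cite{chang}, and $N=K=E=1$ is ordinary Muon. We write
\[
T=RE,\qquad \sigma=\eta T,\qquad H=E+\frac1{1-\beta},
\]
and number the local steps consecutively by $t=0,\dots,T-1$.

The main examples of $\Orth$ are the following.
\begin{itemize}[leftmargin=*]
\item The exact sign $\msign(\bM)$ replaces all nonzero singular values by one.
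\item The smoothed polar map is $(\bM\bM^\top+\lambda\mathbf I)^{-1/2}\bM$, with $\lambda>0$.
\item The cubic Newton--Schulz map applies $\bZ\mapsto\frac32\bZ-\frac12\bZ\bZ^\top\bZ$ a total of $k$ times to $\bM/(\norm\bM+\epsilon)$, with $\epsilon>0$.
\end{itemize}

\section{Theory}

\subsection{Assumptions}

\begin{assumption}\label{ass:loss}
For every $z$, the function $\ell(\cdot,z)$ is convex, $G$-Lipschitz and $L$-smooth, and $\ell(0,\cdot)$ is integrable.
\end{assumption}

The lower bound asks only that the rule roughly normalize orthogonal rows that are not too short. The rule may change from call to call.

\begin{condition}[Resolution $\mu$]\label{cond:res}
Whenever $\bM$ has pairwise orthogonal rows and $\norm\bM\le G$, each row of $\Orth(\bM)$ is a nonnegative multiple of the same row of $\bM$. Its norm is at most $2$, and it is at least $1/2$ if that row of $\bM$ has norm at least $\mu$.
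\end{condition}

The upper bound uses a different property.

\begin{condition}\label{cond:grad}
$\Orth=\nabla\Phi$ for a convex function $\Phi$, the map $\Orth$ is $\Lambda$-Lipschitz, and $\Orth(0)=0$.
\end{condition}

The exact sign has every resolution $\mu>0$. The smoothed polar map satisfies both conditions, with $\mu=\sqrt\lambda=1/\Lambda$. The cubic Newton--Schulz map has resolution $(G+\epsilon)(2/3)^k$. Appendix~\ref{app:orth} verifies these facts.

Finally, the algorithm must see the data early enough to overfit it. A \emph{schedule} specifies the active clients and their batches $\mathcal B_{i,t}\subseteq[n_i]$.

\begin{definition}
A schedule has \emph{coverage} $\chi>0$ if, for every sample index $(i,j)$,
\[
\frac1{KT}\sum_{\substack{t<T/20\\ i\text{ active at }t}}\frac{\mathbf 1\{j\in\mathcal B_{i,t}\}}{|\mathcal B_{i,t}|}\ge\chi .
\]
\end{definition}

Always $\chi\le1/n$. Full batches with full participation and equal $n_i$ have coverage $1/(20n)$. Any schedule that uses every sample during the first $T/20$ steps has coverage $1/(n^2T)$. Only $\log(1/\chi)$ enters the result.

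\subsection{Finite-Horizon Lower Bound}

\begin{theorem}\label{thm:lower}
Fix $G,L,\sigma>0$, $n\ge1$ and $\chi\in(0,1/n]$. Let $d_1\ge3$ and $d_2\ge C(n+\log(2/\chi))$, and let every $\mathcal D_i$ be uniform on $\mathcal Z=[2n]$. There is a loss satisfying Assumption~\ref{ass:loss}, with $\ell(0,z)=0$ for all $z$, that has the following property.

Run~\eqref{eq:alg} with $\eta T=\sigma$ and $\omega\sigma\le1/40$, using any rule of resolution $\mu$ and any schedule of coverage $\chi$. If
\begin{equation}\label{eq:hyp}
\min\Bigl\{\frac G\mu,\ \frac{L\sigma}\mu,\ R,\ (1-\beta)T\Bigr\}\ge C\log\frac2\chi ,
\end{equation}
then for every sample $S$ of total size $n$,
\[
\wh F_S(\Xo)\le-c\min\{G\sigma,L\sigma^2\}
\qquad\text{and}\qquad
F(\Xo)\ge c\min\{G\sigma,L\sigma^2\}.
\]
Moreover, every momentum passed to $\Orth$ has rank three, and the ratios of its nonzero singular values are at most $C\log(2/\chi)$.
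\end{theorem}

Thus training lowers the empirical risk and returns a model that is worse than the initial one.

\begin{remark}
Put $\mathfrak m=\min\{G\sigma,L\sigma^2\}$. All iterates lie in the ball $\norm\bX\le4\sigma$, on which $|\ell|\le4\mathfrak m$. The gap is therefore a constant fraction of the range of the loss. Smoothly clipping the loss outside $[-4\mathfrak m,4\mathfrak m]$ and adding a constant gives a nonnegative bounded loss, as assumed in~\cite{chang}. This leaves the run unchanged, preserves convexity on the ball, and costs a constant factor in $L$.
\end{remark}

\begin{corollary}\label{cor:threshold}
Let $G=L=\sigma=1$, $\omega=0$ and $n\ge2$. Use full batches, $K=N$, $n_i=n/N$ and $p_i=1/N$. Suppose $\min\{R,(1-\beta)T\}\ge C\log n$, $d_1\ge3$ and $d_2\ge Cn$. Let $\mathrm{gap}^*$ be the supremum of $\E[F(\Xo)-\wh F_S(\Xo)]$ over distributions and losses satisfying Assumption~\ref{ass:loss}.
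\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For the smoothed polar map with $\Lambda=\lambda^{-1/2}$, one has $\mathrm{gap}^*\le2e^\Lambda/n$. If $\Lambda\ge C\log n$, then $\mathrm{gap}^*\ge c$.
\item For the cubic Newton--Schulz map there is a constant $C_\epsilon$, depending only on $\epsilon$, such that
\[
\mathrm{gap}^*\le\frac2{\sqrt n}\ \text{ if }k\le\log_{3/2}\log n-C_\epsilon,
\qquad
\mathrm{gap}^*\ge c\ \text{ if }k\ge\log_{3/2}\log n+C_\epsilon .
\]
\item For the exact sign, $\mathrm{gap}^*\ge c$.
\end{enumerate}
\end{corollary}

The upper bounds here come from the recursion of~\cite{chang}, which does not use convexity. So convexity does not change the order of the threshold.

\begin{corollary}\label{cor:tuning}
Let $G=L=1$ and $\omega=0$, with dimensions as in Theorem~\ref{thm:lower}. Use a rule of resolution $\mu$ and a schedule of coverage $\chi$, and suppose $\min\{1/\mu,R,(1-\beta)T\}\ge C\log(2/\chi)$. For every $\eta>0$ there is a problem satisfying Assumption~\ref{ass:loss} on which
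\[
F(\Xo)-\min_{\norm\bX\le1}F(\bX)\ge c\qquad\text{for every sample.}
\]
\end{corollary}

In contrast, $\lceil\sqrt n\rceil$ unit steps of gradient descent on the pooled sample give expected excess risk $O(n^{-1/2})$ on these problems, by the stability argument of~\cite{hardt}.

\subsection{Horizon-Free Bound under Weight Decay}

Let $\zeta$ bound the distance between any batch gradient and $\nabla\wh F_S$ at the same point. One can always take $\zeta=2G$, so no similarity between clients is required. For full-batch Muon on one machine, $\zeta=0$.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass:loss} and Condition~\ref{cond:grad} hold and $p_i=1/N$. Let the client sets and batches be uniform subsets of prescribed sizes, independent of each other and of $S$. If $\omega>0$ and $\eta H\max\{\omega,\Lambda L\}\le c$, then
\[
\E\bigl[F(\Xo)-\wh F_S(\Xo)\bigr]\le
\frac{CG\Lambda}\omega\Bigl(\frac G{\neff}+Ge^{-\omega\sigma/2}+\zeta\sqrt{(1-\beta)E}\Bigr).
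\]
\end{theorem}

The bound is independent of the dimension and decreases with the horizon.

\begin{corollary}\label{cor:minimax}
In Theorem~\ref{thm:upper}, take $\omega=1/D$ and the smoothed polar map with $\lambda=G^2/(q\neff)$. If $\omega\sigma\ge2\log\neff$ and $\zeta^2(1-\beta)E\le G^2/\neff^2$, then $\norm\Xo_{\rm op}\le D$ and
\[
\E F(\Xo)-\min_{\norm\bX_{\rm op}\le D}F(\bX)\le CGD\sqrt{\frac q{\neff}} .
\]
For equal sample sizes, $\neff=n$, and every learning rule with values in this ball has worst-case expected excess risk at least $\frac18GD\sqrt{q/n}$.
\end{corollary}

Consider full-batch Muon tuned as in Corollary~\ref{cor:minimax}, with $G,L,D$ fixed and $n$ large. Its parameters satisfy~\eqref{eq:hyp}. Setting $\omega=0$ and changing nothing else therefore turns a minimax optimal learner into one that overfits on every sample of some problem in the class.

Appendices~\ref{app:instance}--\ref{app:lower} prove Theorem~\ref{thm:lower}. Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}, and Appendix~\ref{app:cor} proves the corollaries.

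\section{Conclusion}

The exponential amplification in stability bounds for Muon belongs to the algorithm. It occurs for convex smooth losses, small steps and well-conditioned momenta, and it produces a constant risk gap. Lipschitz orthogonalization alone gives a dimension-free guarantee only when the sample size is exponential in $\Lambda$. Smoothed orthogonalization combined with weight decay reduces this dependence to linear and achieves the optimal statistical rate.

\appendix

\section{Orthogonalization Maps}\label{app:orth}

If $\bM$ has orthogonal rows, then $\bM\bM^\top$ is diagonal and each of the three maps rescales the rows. A row of norm $x>0$ receives norm $1$ under the exact sign and $x/\sqrt{x^2+\lambda}$ under the smoothed polar map. This gives their resolutions. The smoothed polar map is the gradient of
\[
\Phi(\bM)=\sum_{j=1}^q\sqrt{\varsigma_j(\bM)^2+\lambda},
\]
where $\varsigma_j$ are the singular values. This function is convex~\cite{lewis}, and its gradient is $\lambda^{-1/2}$-Lipschitz~\cite{chang}.

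The polynomial $p(x)=x(3-x^2)/2$ maps $[0,1]$ into itself. For $u\in[0,1]$,
\[
(1-u/3)^2(1+5u/4)=1+\tfrac u{36}(1-u)(21-5u)\ge1 .
\]
With $u=x^2$ this gives $p(x)^{-2}-1\le\frac49(x^{-2}-1)$. Hence $k$ iterations map $[(2/3)^k,1]$ into $[2^{-1/2},1]$, and the resolution is $(G+\epsilon)(2/3)^k$. Likewise, any odd polynomial scheme that maps $[0,1]$ into $[0,2]$ and $[x_0,1]$ into $[1/2,2]$ has resolution $(G+\epsilon)x_0$.

The derivative of $\bZ\mapsto\bZ\bZ^\top\bZ$ is the Hessian of the convex function $\frac14\sum_j\varsigma_j(\bZ)^4$, and it has norm at most $3$ when $\norm\bZ_{\rm op}\le1$. One cubic step therefore is $\frac32$-Lipschitz on this ball, which it preserves. The initial normalization is $2/\epsilon$-Lipschitz. So the cubic Newton--Schulz map is Lipschitz with constant
\begin{equation}\label{eq:nslip}
2(3/2)^k/\epsilon .
\end{equation}

\section{The Hard Instance}\label{app:instance}

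We first study a \emph{normalized run}. In it $\eta T=1$, $\omega\le1/40$, and the row property of Condition~\ref{cond:res} holds with $\mu=1$ for all momenta that occur. Appendix~\ref{app:lower} restores the units.

\paragraph{Parameters.}
Let $J=\lceil C_0\log(2/\chi)\rceil$ and
\[
\kappa=10^6,\quad B=2\kappa^2,\quad \Delta=600B,\quad
\Gamma=30\Delta(J+2),\quad L_0=1024\Delta J,\quad\theta=2^{-J}.
\]
For $1\le j\le J+1$ define lengths, amplitudes and force sizes
\[
\tau_j=\tfrac1{32}\max\{J^{-1},2^{j-J-1}\},\qquad
r_j=\frac{4^{j-J}}{64\kappa},\qquad f_j=\frac{r_j}{\tau_j}.
\]
Set $\tau_0=\tau_1$, $a_1=1/8$ and $a_{j+1}=a_j+\tau_j$. Since $\chi\le1/n$, a large universal $C_0$ ensures
\begin{equation}\label{eq:J}
J\ge2,\qquad128\Gamma\theta\le\chi,\qquad3\theta\sqrt{2n}\le\tau_1 .
\end{equation}
We will use the following consequences of the definitions:
\begin{gather*}
\tau_j\le\tau_{j+1}\le2\tau_j,\qquad\tau_1=\tfrac1{32J},\qquad\tau_J=\tfrac1{64},\qquad\tau_{J+1}=\tfrac1{32},\qquad a_{J+1}\le\tfrac14,\\
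f_{j+1}\ge2f_j,\qquad f_J=1/\kappa,\qquad r_j\le2\tau_j/\kappa,\qquad\Delta/L_0=\tau_1/32 .
\end{gather*}
For $C$ large in~\eqref{eq:hyp} we also have
\begin{equation}\label{eq:h}
h:=\eta H=\frac1R+\frac1{(1-\beta)T}\le\frac{\tau_1}{10\log(B+3)}\le\frac{\tau_1}{40}.
\end{equation}

Choose unit vectors $u_A\in\R^m$, one for each $A\subseteq[2n]$, with $m=6\kappa^2n$ and $|\ip{u_A}{u_{A'}}|\le1/\kappa$ for $A\ne A'$. Independent uniform vectors in $\{\pm m^{-1/2}\}^m$ fail with probability at most $16^ne^{-3n}<1$, by Hoeffding's inequality.

\paragraph{Coordinates.}
The loss depends on three rows of $\bX$, and uses disjoint columns in them.
\begin{itemize}[leftmargin=*]
\item The \emph{control row} holds a clock $s\in\R$ and a memory $y\in\R^{2n}$.
\item \emph{Signal row} $k\in\{1,2\}$ holds $v_k\in\R^m$ and $w_k\in\R$.
\item For $2\le j\le J$, let $(\mathsf l(j),\mathsf h(j))$ be $(1,2)$ for even $j$ and $(2,1)$ for odd $j$. Signal row $\mathsf h(j)$ holds one more scalar $b_j$.
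\end{itemize}
This takes $O(n+J)$ columns. All gradients and momenta have orthogonal rows.

\paragraph{The loss.}
Put $\xi_j=a_j+\tau_j/4-j\Delta/L_0$, which increases with $j$, and $\phi_j(s)=\Delta\sum_{j'=1}^j(s-\xi_{j'})$. Define the affine functions
\begin{align*}
P_{0,A}&=0,\\
P_{1,A}&=\phi_1(s)+\theta\sum_{z\in A}(y_z-\theta)-f_1\ip{u_A}{v_1+v_2},\\
P_{j,A}&=\phi_j(s)-Bb_j+f_j\ip{u_A}{\kappa v_{\mathsf h(j)}-v_{\mathsf l(j)}}\qquad(2\le j\le J),\\
P_{J+1,A}&=\phi_{J+1}(s).
\end{align*}
With the universal constant $\rho=r_{J+1}/8000$, let
\[
g=\max_{j,A}P_{j,A},\qquad
\psi_z=\max\Bigl\{0,\ \max_{A\not\ni z}\ip{u_A}{v_1}-\rho\Bigr\}.
\]
For a convex Lipschitz function $f$, write $f^{[l]}(\bX)=\min_\bY\{f(\bY)+\frac l2\norm{\bX-\bY}^2\}$ for its Moreau envelope. The envelope is convex and $l$-smooth, and keeps any Lipschitz bound of $f$. Its gradient is $l(\bX-\wh\bX)\in\partial f(\wh\bX)$, where the \emph{proximal point} $\wh\bX$ is the minimizer. The normalized loss is
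\begin{equation}\label{eq:loss}
\ell^\circ(\bX,z)=-\Gamma s-y_z-2w_1-2w_2+g^{[L_0]}(\bX)+\frac{16\Gamma}{\rho^2}\,\psi_z^{[1]}(\bX).
\end{equation}
The function $g$ is Lipschitz with constant $\Delta(J+2)=\Gamma/30$. Hence $\ell^\circ$ is convex, $C_1J$-Lipschitz and $C_1J$-smooth for a universal $C_1$.

\section{Trajectory Analysis}\label{app:traj}

Fix a sample. From now on $A\subseteq[2n]$ is the set of values that occur in it.

Let $\bX_{i,t}$ be the model of an active client before step $t$, and let $\bM_{i,t+1}$ be the momentum it orthogonalizes at that step. Unrolling~\eqref{eq:alg} gives
\begin{equation}\label{eq:unroll}
\bM_{i,t+1}=(1-\beta)\sum_{t'\le t}\beta^{t-t'}\widetilde\bG_{t'},\qquad
\bX_{i,t}=-\eta\sum_{t'<t}(1-\eta\omega)^{t-1-t'}\widetilde\bO_{t'} .
\end{equation}
For a step $t'$ of an earlier round, $\widetilde\bG_{t'}$ and $\widetilde\bO_{t'}$ are the client averages of the gradients and of the orthogonalized momenta. In the current round they are the values of client $i$. In a normalized run the decay factors lie in $[39/40,1]$, and every row of every model has norm at most $2$.

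Let $\bar s_t$ be the average clock of the active clients before step $t$. At $t=T$, ``local model'' means $\Xo$. The index $t$ is in \emph{stage} $0$ if $\bar s_t<a_1$, in stage $j\in[J]$ if $a_j\le\bar s_t<a_{j+1}$, and in stage $J+1$ otherwise. For $t$ in stage $j$, set
\[
I_t=\begin{cases}\{j-1,j\}&\text{if }j\ge1\text{ and }\bar s_t<a_j+\tau_j/2,\\ \{j\}&\text{otherwise.}\end{cases}
\]
Call step $t$ \emph{regular} if two things hold at every local model at that step:
\begin{itemize}[leftmargin=*]
\item the penalties $\psi_z^{[1]}$ with $z\in A$ have zero gradient;
\item $\nabla g^{[L_0]}$ is a convex combination of the gradients $\nabla P_{j',A}$ with $j'\in I_t$.
\end{itemize}

We call a negative gradient a \emph{force}, and in this appendix we take momenta with the same sign convention. The linear part of~\eqref{eq:loss} exerts force $\Gamma$ on $s$ and force $2$ on each $w_k$. On $y$ it exerts the \emph{data force}, which is the histogram of the batch. The piece $P_{j,A}$ exerts force $-j\Delta$ on $s$. In addition:
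\begin{itemize}[leftmargin=*]
\item $P_{1,A}$ exerts $-\theta$ on each $y_z$ with $z\in A$, and a \emph{push} $f_1u_A$ on both $v_1$ and $v_2$.
\item For $2\le j\le J$, $P_{j,A}$ exerts a push $f_ju_A$ on $v_{\mathsf l(j)}$, a \emph{pull} $-\kappa f_ju_A$ on $v_{\mathsf h(j)}$, and force $B$ on $b_j$.
\end{itemize}
The \emph{gain} of a row is the factor by which $\Orth$ multiplies it. The \emph{duration} of a set of steps is $\eta$ times their number.

\begin{lemma}\label{lem:pos}
Let $t\le T$ be in stage $j$, and suppose all earlier steps are regular. Then every local model at time $t$ satisfies the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $|s-\bar s_t|\le2h$ and $\bar s_t\ge0.4(\eta t-h)$.
\item $y_z=0$ for $z\notin A$. If $j\ge1$, then $y_z\ge3\theta$ for $z\in A$.
\item All $w_k$ and $b_{j'}$ are nonnegative, and $b_{j'}\le64\tau_j$ for $j'\in\{j-1,j\}\cap[2,J]$.
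\item $v_k=\alpha_ku_A$ for $k=1,2$. Here $\alpha_k=0$ if $j=0$, $|\alpha_k|\le34r_j$ if $j\ge1$, and $\alpha_k\ge r_j/4000$ if $j\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
All steps considered here precede $t$. Let $t_0\ge0$ be the least integer with $\beta^{t_0+1}\le1/2$. Then $\beta^{t_0}>1/2$ (with $0^0=1$) and $t_0\le H$. From step $t_0$ on, the momentum weights in~\eqref{eq:unroll} sum to at least $1/2$. The forces on $s,w_1,w_2$ then make all three momentum rows have norm at least $1$.

\emph{(i) The clock.}
The force on $s$ lies in $[0.9\Gamma,\Gamma]$, and the force on $y$ has norm at most $1+\theta\sqrt{2n}\le2$. So the $s$-component of the control momentum is at least $0.9$ times its norm. The orthogonalized update advances $s$ by an amount in $[0,2\eta]$, and by at least $0.45\eta$ from step $t_0$ on. Weight decay subtracts at most $0.05\eta$. Thus, from step $t_0$ on, $\bar s$ increases by between $0.4\eta$ and $2\eta$ per step. Within a round, local clocks differ by at most $2\eta E$. This proves (i).

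It also follows that the stages occur in order, and that stage $1$ starts no earlier than step $T/16>t_0$. Stage $j'\in[J]$ has duration at most $2.5\tau_{j'}+\eta\le3\tau_{j'}$. Once $\bar s$ has crossed a quarter of $[a_{j'},a_{j'+1})$, the steps spent in that quarter have duration at least $\tau_{j'}/8-\eta\ge\tau_{j'}/10$.

\emph{(ii) The memory.}
No force acts on $y_z$ for $z\notin A$. Let $z\in A$ and $j\ge1$. From step $t_0$ on, the control momentum has norm in $[0.45\Gamma,2\Gamma]$, so its gain lies in $[1/(4\Gamma),1]$. The force $-\theta$ therefore lowers $y_z$ by at most $\theta$ in total. All contributions of the data force are nonnegative.

Put $t_1=\lceil T/20\rceil+\lceil2H\rceil$. By~\eqref{eq:h}, the round containing step $t_1$ ends before stage $1$ begins. Consider the client-averaged force at a step $t'<T/20$. Its total weight in the client-averaged momenta of steps $\max\{t',t_0\},\dots,t_1$ is
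\[
\beta^{(t_0-t')_+}-\beta^{t_1+1-t'}\ge\tfrac12-e^{-2}\ge\tfrac14 .
\]
By coverage and $\eta=1/T$, the data force contributes at least $\frac12\cdot\frac1{4\Gamma}\cdot\frac\chi4$ to $y_z$, where the first factor allows for decay. This is at least $4\theta$ by~\eqref{eq:J}, which proves (ii).

\emph{(iii) The auxiliary coordinates.}
The forces on $w_k$ and $b_{j'}$ are nonnegative. The coordinate $b_{j'}$ is zero before stage $j'$ and moves by at most $2\eta$ per step. For $j'\in\{j-1,j\}$ this gives $b_{j'}\le12\tau_j$ if $j\le J$, and $b_{j'}\le2=64\tau_j$ if $j=J+1$.

\emph{(iv) The signal.}
All forces on $v_k$ are multiples of $u_A$, and there are none in stage $0$. Split the momentum of $v_k$ into the part due to pushes and the part due to pulls. Both parts are multiplied by the same gain. Accordingly $\alpha_k=\alpha_k^+-\alpha_k^-$ with $\alpha_k^\pm\ge0$.

During stage $j'\in[J]$, the push part has norm at most $f_{j'}$ and the gain is at most $2$. This stage adds at most $6r_{j'}$ to $\alpha_k^+$. Stage $J+1$ adds at most $2f_J=128r_J$. Summing the geometric series gives
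\begin{equation}\label{eq:plus}
\alpha_k^+\le34r_j .
\end{equation}

Every pull from $P_{j'',A}$ is accompanied by a force on $b_{j''}$ in the same row, and their sizes have the fixed ratio $\kappa f_{j''}/B$. By linearity of~\eqref{eq:unroll}, the same ratio holds in the momentum. The orthogonalized row has norm at most $2$, so this pull contributes speed at most $2\kappa f_{j''}/B$. In stage $j'$ the total pull speed is thus at most $4\kappa f_{\min\{j',J\}}/B$. This is $1/\kappa$ times the bound on the push speed used for~\eqref{eq:plus}. Therefore
\begin{equation}\label{eq:minus}
\alpha_k^-\le34r_j/\kappa .
\end{equation}

Now take a completed stage $j'\in[J]$ and a row pushed by $P_{j',A}$. In the second half of that stage's clock interval, only this piece acts, and the force on the row has norm at most $3$. At all times the force on the row has norm at most $B+3$. At a step in the last quarter, the forces from before the second half have total momentum weight at most
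\[
\beta^{\tau_{j'}/(10\eta)}\le e^{-\tau_{j'}/(10h)}\le\frac1{B+3},
\]
by~\eqref{eq:h}. The forces from the second half have total weight at least $1-1/(B+3)$. So the momentum row has norm in $[1,4]$, its gain is at least $1/8$, and its push part has norm at least $f_{j'}/2$. This holds for every active client. The stage therefore contributes at least
\[
\frac{39}{40}\cdot\frac{\tau_{j'}}{10}\cdot\frac{f_{j'}}{16}\ge\frac{r_{j'}}{200}
\]
to $\alpha_k^+$. If $j\ge2$, each signal row is pushed by a piece with index $j'\in\{j-2,j-1\}\cap[J]$. Hence $\alpha_k^+\ge r_j/3200$. Together with~\eqref{eq:plus} and~\eqref{eq:minus}, this proves (iv).
\end{proof}

\begin{lemma}\label{lem:reg}
Every step of a normalized run is regular. Moreover $\psi_z^{[1]}(\Xo)=0$ for $z\in A$, and $\ell^\circ(0,z)=0$ for all $z$.
\end{lemma}

\begin{proof}
Suppose the steps before $t$ are regular. Let $t$ be in stage $j$, and let $\bX$ be a local model at time $t$. Lemma~\ref{lem:pos} applies.

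If $z\in A$ and $A'\not\ni z$, then $A'\ne A$, so $\ip{u_{A'}}{v_1}\le34r_{J+1}/\kappa\le\rho$. Thus $\psi_z$ attains its minimum value $0$ at $\bX$. Its envelope has value and gradient zero there. This argument also applies at $t=T$.

Let $\tilde g=\max_{j'\in I_t}P_{j',A}$, and let $\wh\bX$ be its proximal point at $\bX$ with parameter $L_0$. Then $L_0(\bX-\wh\bX)$ is a convex combination of the $\nabla P_{j',A}$ with $j'\in I_t$. We claim that
\begin{equation}\label{eq:touch}
g(\wh\bX)=\tilde g(\wh\bX).
\end{equation}
Since $g\ge\tilde g$ everywhere, \eqref{eq:touch} makes $\wh\bX$ the proximal point of $g$ as well, and so step $t$ is regular.

Hats denote coordinates of $\wh\bX$. Lemma~\ref{lem:pos} and $L_0\tau_j\ge32\Delta$ give the following bounds.
\begin{itemize}[leftmargin=*]
\item $\norm{\hat y}\le3$ and $\hat y_z=0$ off $A$. If $j\ge1$, then $\hat y_z\ge2\theta$ on $A$.
\item All $\hat b_{j'}\ge0$, and $\hat b_{j'}\le65\tau_j$ for $j'\in I_t\cap[2,J]$.
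\item $\hat v_k=\hat\alpha_ku_A$, with $\hat\alpha_k=0$ if $j=0$. For $j\ge1$ we have $|\hat\alpha_k-\alpha_k|\le\kappa f_j/L_0\le r_j/8000$. Hence $|\hat\alpha_k|\le35r_j$, and $\hat\alpha_k\ge r_j/8000$ if $j\ge2$.
\end{itemize}

\emph{Pieces with $j'\in I_t$.}
We show that $A$ maximizes $P_{j',A'}(\wh\bX)$ over $A'$. This is trivial for $j'\in\{0,J+1\}$. For $2\le j'\le J$ we have $j\ge2$, so $\kappa\hat\alpha_{\mathsf h(j')}\ge\hat\alpha_{\mathsf l(j')}$, and the inner product is largest at $A'=A$. For $j'=1$ we have $j\in\{1,2\}$. Replacing $A$ by $A'\ne A$ lowers the memory term by at least $\theta^2$. It raises the signal term by at most $140f_1r_2\le4^{-J}=\theta^2$.

\emph{Pieces with $j'\notin I_t$.}
At $\wh\bX$, the signal term of any piece has absolute value at most $\tau_j$. Indeed it is zero in stage $0$, and otherwise at most $70r_j$. The memory term is at most $3\theta\sqrt{2n}\le\tau_j$. It is nonnegative when $A'=A$ and $j\ge1$. Hence
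\begin{equation}\label{eq:rem}
P_{j',A'}(\wh\bX)\le\phi_{j'}(\hat s)+2\tau_j\ \text{ for all }j',A',
\qquad
P_{j'',A}(\wh\bX)\ge\phi_{j''}(\hat s)-66B\tau_j\ \text{ for }j''\in I_t .
\end{equation}
We have $\hat s=s-\bar\jmath\Delta/L_0$ for some $\bar\jmath$ in the convex hull of $I_t$. For $j'\in\{j-1,j,j+1\}\cap[J+1]$, this gives
\[
\bigl|(\hat s-\xi_{j'})-(\bar s_t-a_{j'}-\tau_{j'}/4)\bigr|\le2h+2\Delta/L_0\le\tau_1/8 .
\]
Let $j_-=\min I_t$. The definitions of the stages and of $I_t$ now yield
\[
\hat s-\xi_{j+1}\le-\tau_j/8\quad\text{if }j\le J,
\qquad
\hat s-\xi_{j_-}\ge\tau_j/8\quad\text{if }j_-\ge1 .
\]
Since the $\xi_{j'}$ increase, each $j'\notin I_t$ satisfies $\phi_{j'}(\hat s)\le\phi_{j''}(\hat s)-\Delta\tau_j/8$ for $j''=j$ or $j''=j_-$. As $\Delta/8=75B\ge66B+2$, \eqref{eq:rem} gives $P_{j',A'}(\wh\bX)\le\tilde g(\wh\bX)$ for all $A'$.

This proves~\eqref{eq:touch} and completes the induction. At $t=0$ it shows that $g^{[L_0]}(0)=0$. Also $\psi_z^{[1]}(0)=0$ for every $z$, so $\ell^\circ(0,z)=0$.
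\end{proof}

\section{Main Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a normalized run. By Lemmas~\ref{lem:pos} and~\ref{lem:reg}, the output has $s\ge0.4(1-h)\ge1/3$. It is therefore in stage $J+1$, and $v_1=\alpha_1u_A$ with $\alpha_1\ge2\rho$.

Its rows have norm at most $2$, so $\norm\Xo\le4$ and $|g^{[L_0]}(\Xo)|\le4\Gamma/30$. Thus, for every $z$, the terms of~\eqref{eq:loss} other than the penalty sum to a number in $[-3\Gamma,-\Gamma/6]$.

For $z\in A$ the penalty vanishes, so the empirical risk is at most $-\Gamma/6$. For $z\notin A$ we have $\psi_z\ge(\ip{u_A}{v_1}-\rho)_+$ everywhere. Taking envelopes gives $\psi_z^{[1]}(\Xo)\ge\rho^2/2$. At least half of $[2n]$ lies outside $A$, so the population risk is at least
\[
-3\Gamma+\frac12\cdot\frac{16\Gamma}{\rho^2}\cdot\frac{\rho^2}2=\Gamma .
\]
At step $t$, the three momentum rows have norms between $2(1-\beta^{t+1})$ and $2\Gamma(1-\beta^{t+1})$. These norms are the nonzero singular values, and their ratios are at most $\Gamma=O(J)$.

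For general parameters, put
\[
\gamma=\frac{\min\{G,L\sigma\}}{C_1J},\qquad \ell(\bX,z)=\gamma\sigma\,\ell^\circ(\bX/\sigma,z).
\]
This loss is convex, $\min\{G,L\sigma\}$-Lipschitz and $L$-smooth. All momenta have norm at most $G$, and $\gamma\ge\mu$ by~\eqref{eq:hyp}. Hence $(\bX/\sigma,\bM/\gamma)$ is a normalized run on $\ell^\circ$, with stepsize $1/T$ and weight decay $\omega\sigma$. The two risks are multiplied by $\gamma\sigma$, and $\gamma\sigma\Gamma/6\ge c\min\{G\sigma,L\sigma^2\}$.
\end{proof}

\section{Generalization under Weight Decay}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The auxiliary notation of Appendices~\ref{app:instance}--\ref{app:lower} is not used here. Put
\[
a=\eta\omega,\qquad\nu=\omega/\Lambda,\qquad\vartheta=\min\{1,(1-\beta)E\},\qquad\Psi(\bX)=\omega^{-1}\Phi^*(-\omega\bX),
\]
where $\Phi^*$ is the convex conjugate. We may assume $c\le1/4$ in the stepsize condition. The function $\Psi$ is $\nu$-strongly convex, and $\bV(\bM)=-\Orth(\bM)/\omega$ minimizes $\ip\bM\cdot+\Psi$. The local update reads $\bX\leftarrow(1-a)\bX+a\bV(\bM)$.

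\emph{Step 1: the regularized minimizer generalizes.}
Let $\bX_S$ minimize $\wh F_S+\Psi$. Replacing a sample of client $i$ changes $\wh F_S$ by a $2Gp_i/n_i$-Lipschitz function. So $\bX_S$ moves by at most $2Gp_i/(n_i\nu)$. Exchanging each sample with an independent copy, as in~\cite{be}, gives
\begin{equation}\label{eq:erm}
\E\bigl[F(\bX_S)-\wh F_S(\bX_S)\bigr]\le\sum_ip_i\frac{2G^2p_i}{n_i\nu}=\frac{2G^2}{\nu\neff}.
\end{equation}

\emph{Step 2: descent.}
Fix $S$. Let $\bar\bX_t$ be the average local model before step $t$, with $\bar\bX_T=\Xo$. Define
\begin{gather*}
U_t=(\wh F_S+\Psi)(\bar\bX_t)-(\wh F_S+\Psi)(\bX_S),\qquad \mathbf g_t=\nabla\wh F_S(\bar\bX_t),\\
\delta_t=\norm{\bar\bX_{t+1}-\bar\bX_t},\qquad
e_t^2=\frac1K\sum_{i\text{ active}}\norm{\bM_{i,t+1}-\mathbf g_t}^2 .
\end{gather*}
Strong convexity at the minimizer $\bV(\bM)$ and Young's inequality give, for every $\bM$,
\[
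\ip{\mathbf g_t}{\bV(\bM)}+\Psi(\bV(\bM))\le\ip{\mathbf g_t}{\bX_S}+\Psi(\bX_S)+\frac{\norm{\bM-\mathbf g_t}^2}{2\nu}.
\]
Average this over the active clients. We have $\bar\bX_{t+1}=(1-a)\bar\bX_t+a\bar\bV$, where $\bar\bV$ is the average of the $\bV(\bM_{i,t+1})$. Smoothness and convexity of $\wh F_S$, together with strong convexity of $\Psi$, then yield
\begin{equation}\label{eq:descent}
U_{t+1}\le(1-a)U_t+\frac a{2\nu}e_t^2+\Bigl(\frac L2-\frac{\nu(1-a)}{2a}\Bigr)\delta_t^2
\le(1-a)U_t+\frac a{2\nu}e_t^2-\frac\nu{4a}\delta_t^2 .
\end{equation}
The last step uses $a\le1/4$ and $aL/\nu=\eta\Lambda L\le1/4$.

\emph{Step 3: momentum error.}
Within one round, let $x$ be the largest distance between two clients' models at the same step. Their gradients differ by at most $2\zeta+Lx$, so their momenta differ by at most $\vartheta(2\zeta+Lx)$. Hence $x\le\eta\Lambda E\vartheta(2\zeta+Lx)$, which gives $Lx\le\vartheta\zeta$.

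For a step $t'$, let $\mathbf N_{i,t'}$ be the batch gradient of client $i$ minus $\nabla\wh F_S$, both evaluated at the server model that starts the round. Then $\norm{\mathbf N_{i,t'}}\le\zeta$. Its average over the active clients has mean zero given the earlier rounds. For $t'\le t$, smoothness gives
\[
\norm{\bG_{i,t'}-\mathbf N_{i,t'}-\mathbf g_t}\le\vartheta\zeta+2L\sum_{u=(t'-E)_+}^{t-1}\delta_u .
\]
Insert this in the momentum formula of~\eqref{eq:unroll}, which holds for every run. There are three kinds of terms.
\begin{itemize}[leftmargin=*]
\item The zero initialization contributes at most $G\beta^{t+1}$.
\item Each round has total weight at most $\vartheta$, and the weights sum to at most one. The noise of the completed rounds is a sum of martingale differences with second moment at most $\vartheta\zeta^2$. The noise of the current round has norm at most $\vartheta\zeta$, as does the term from client drift.
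\item The term $2L\delta_u$ receives weight at most $\beta^{(t-u-E)_+}\le e^{1-(t-u)/H}$.
\end{itemize}
By Cauchy--Schwarz,
\begin{equation}\label{eq:mom}
\E e_t^2\le C\Bigl(G^2e^{-(t+1)/H}+\vartheta\zeta^2+L^2H\sum_{u<t}e^{-(t-u)/H}\,\E\delta_u^2\Bigr).
\end{equation}

\emph{Step 4: summation.}
Since $aH\le1/4$, we have $(1-a)^{-1}\le e^{1/(2H)}$. So for every $u\ge-1$,
\[
\sum_{t=u+1}^{T-1}(1-a)^{T-1-t}e^{-(t-u)/H}\le2H(1-a)^{T-1-u}.
\]
Unroll~\eqref{eq:descent} and use~\eqref{eq:mom}. The coefficient of $(1-a)^{T-1-u}\E\delta_u^2$ is at most $CaL^2H^2/\nu-\nu/(4a)$. This is nonpositive when $aLH/\nu=\eta H\Lambda L$ is a small enough constant. Also, $0=\bV(0)$ minimizes $\Psi$, so
\[
U_0\le\sup_\bX\bigl(G\norm\bX-\tfrac\nu2\norm\bX^2\bigr)=\frac{G^2}{2\nu}.
\]
We obtain $\E U_T\le C(G^2e^{-aT}+\vartheta\zeta^2)/\nu$. As $aT=\omega\sigma$, strong convexity gives
\begin{equation}\label{eq:dist}
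\E\norm{\Xo-\bX_S}\le\frac C\nu\bigl(Ge^{-\omega\sigma/2}+\zeta\sqrt\vartheta\bigr).
\end{equation}
The function $F-\wh F_S$ is $2G$-Lipschitz, so \eqref{eq:erm} and~\eqref{eq:dist} prove the theorem.
\end{proof}

\section{Proofs of Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The lower bounds follow from Theorem~\ref{thm:lower} with $\chi=1/(20n)$ and the resolutions in Appendix~\ref{app:orth}.

For the upper bounds we recall the recursion of~\cite{chang}. Run a $\Lambda$-Lipschitz rule on two samples that differ in one point. Let $x_t$ and $m_t$ be the client averages of the distances between the two runs' models and momenta. Server averaging does not increase them. With $G=L=1$,
\[
m_{t+1}\le\beta m_t+(1-\beta)(x_t+2/n),\qquad x_{t+1}\le x_t+\eta\Lambda m_{t+1}.
\]
By induction, both $m_t$ and $x_t+2/n$ are at most $(2/n)(1+\eta\Lambda)^t$. The algorithm is thus uniformly stable with coefficient $2e^\Lambda/n$, which bounds the expected gap~\cite{be}. For (b), the constant~\eqref{eq:nslip} is at most $\frac12\log n$ in the stated range of $k$.
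\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tuning}]
If $\sigma\ge1/4$, Theorem~\ref{thm:lower} applies after enlarging $C$, and gives $F(\Xo)\ge F(0)+c$. If $\sigma<1/4$, take $\ell(\bX,z)=-\bX_{11}$. The $(1,1)$ entry of the output is at most $2\sigma<1/2$, so the excess risk is at least $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Every iterate is a convex combination of $0$ and matrices $-D\,\Orth(\bM)$, so it lies in the ball. The conjugate of a symmetric function of the singular values is computed on the singular values~\cite{lewis}. Hence
\[
\Psi(\bX)=-D\sqrt\lambda\sum_{j=1}^q\sqrt{1-\varsigma_j(\bX)^2/D^2}\quad\text{if }\norm\bX_{\rm op}\le D,
\]
and $\Psi=+\infty$ otherwise. So $\wh F_S(\bX_S)\le\wh F_S(\bX)+Dq\sqrt\lambda$ for every $\bX$ in the ball. Take expectations at a population minimizer and apply~\eqref{eq:erm} and~\eqref{eq:dist}, with $\nu=\sqrt\lambda/D$. The excess risk is at most
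\[
Dq\sqrt\lambda+\frac{CG^2D}{\sqrt\lambda\,\neff}\le CGD\sqrt{\frac q{\neff}} .
\]

The lower bound is the standard Assouad argument. Draw $\varepsilon\in\{\pm1\}^q$ uniformly. For all clients, let $z\in\{\pm1\}^q$ have independent entries with means $\varepsilon_j/(4\sqrt n)$, and take $\ell(\bX,z)=-Gq^{-1/2}\sum_jz_j\bX_{jj}$. An output in the ball has excess risk
\[
\frac G{4\sqrt{qn}}\sum_{j=1}^q(D-\varepsilon_j\bX_{jj}).
\]
Flipping $\varepsilon_j$ changes the law of the sample by at most $1/6$ in Kullback--Leibler divergence, and so by less than $1/2$ in total variation. Since $|\bX_{jj}|\le D$, we get $\E[\varepsilon_j\bX_{jj}]\le D/2$. Summing over $j$ gives the claim.
\end{proof}

\section{Limitations and Future Work}

Theorem~\ref{thm:lower} is a worst-case statement, and its constants are very large. It identifies the order of the threshold, but does not predict overfitting at a given practical setting. It requires every sample to be seen early, so it does not apply to one-pass training. It does not cover matrices with one or two rows, or Gaussian noise added before the matrix sign. Its exponent matches~\eqref{eq:known} when $\sigma=O(G/L)$; for longer horizons the exact threshold is open.

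Theorem~\ref{thm:upper} needs the orthogonalizer to be the gradient of a smooth convex function. It therefore does not cover the exact sign or Newton--Schulz maps with Frobenius normalization. With sampling noise or heterogeneous clients it also needs $\beta$ close to one. The range $1/40<\omega\sigma<2\log n$ between the lower bound and the optimal rate remains to be resolved.

\end{document}
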